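\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[capitalise]{cleveref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\Probe}{\mathsf{Probe}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Fast Rates for Bandit PAC Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many i.i.d.\ samples are needed to find an $\eps$-optimal principal component when each sample reveals only its energy along one direction chosen by the learner. For arbitrary distributions over $d\times d$ positive semidefinite matrices of trace at most one, the answer is $\wt\Theta(1/\eps^2+d/\eps)$. The best previous bound was $\wt O(d/\eps^2)$. Our leading term is that of PCA with fully observed data. The algorithm needs no eigengap, spends $O(d)$ time per sample, and uses only one bit of each observation. For $k$ components and trace at most $r$, we prove that the rate is $\wt\Theta(k^3r^2/\eps^2+k^2rd/\eps)$.

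This is a noncommutative counterpart of the fast rates found by Erez, Cohen, Koren, Mansour and Moran (2024) for bandit classification, although their strategy of fixing one exploration distribution provably fails here. We also show that in both problems the leading term must exceed the full-information one by a logarithmic factor. In classification with $K$ labels, the largest price of bandit feedback for a fixed hypothesis class, as $\eps\to0$, is $\Theta(\log K)$.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) looks for the direction along which a random vector $x\in\R^d$ has the most energy. In \emph{bandit PCA} \citep{KN19}, the learner never sees $x$. It picks a unit vector $a$ and observes the single number $\ip{a}{x}^2$, after which the sample is gone. More generally, it observes $a^\top Xa$ for a positive semidefinite (PSD) matrix $X$. For example, an antenna array may search for the best beam over a channel that changes from one transmission to the next. The receiver reports the received power, or perhaps only whether that power exceeded a threshold.

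Bandit PCA has mostly been studied as an online problem. \citet{KN19} obtained regret $\wt O(d\sqrt{rT})$ over $T$ rounds for matrices of rank $r$ and norm at most one. \citet{BOS26} recently showed that the minimax regret is $\wt\Theta(r\sqrt{dT})$, and that the upper bound needs only $\tr X\le r$.

We consider the PAC version, in which the matrices are i.i.d.\ and the learner must return a direction whose expected reward is within $\eps$ of the best. Take $r=1$, which covers vectors $x$ in the unit ball. With full information, $O(1/\eps^2)$ samples suffice in every dimension, since the empirical mean converges at rate $n^{-1/2}$ in Frobenius norm. With bandit feedback, converting the optimal regret bound gives $\wt O(d/\eps^2)$. The factor $d$ looks like the natural cost of seeing one number instead of $d$.

A result in classification gives reason to doubt this. \citet{ECKMM24} showed that when a learner is told only whether its guess among $K$ labels is right, the factor $K$ can be moved out of the $1/\eps^2$ term. Their proof uses the fact that the rewards of the labels are nonnegative and sum to one. The matrix form of this condition is $X\succeq0$ and $\tr X=1$, with a label $y$ corresponding to $X=e_ye_y^\top$. However, their algorithm computes one exploration distribution and then estimates all rewards under it. For matrices, we will see that every algorithm of this form needs $\Omega(d/\eps^2)$ samples. We therefore ask:
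\begin{enumerate}[label=(\arabic*)]
\item \emph{Can PCA be learned from bandit feedback at the full-information rate, with the dimension confined to a lower-order term? Can this be done efficiently?}
\item \emph{In PCA and in classification, is bandit feedback really free in the leading term, or does some price remain?}
\end{enumerate}
The answer to the first question is yes, up to logarithmic factors. The answer to the second is that a logarithmic price is unavoidable in both problems.

\subsection{Summary of contributions}

\begin{enumerate}[label=(\roman*)]
\item We give an algorithm for bandit PCA with sample complexity
\[
\wt O\Big(\frac{r^2}{\eps^2}+\frac{rd}{\eps}\Big)
\]
for every distribution over PSD matrices of trace at most $r$ (\cref{thm:main}). This removes the factor $d$ from the leading term of $\wt O(r^2d/\eps^2)$, which to our knowledge was the best available bound. The algorithm asks one yes/no question about each sample and runs in $O(d)$ time per round.

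\item For $k$ components, we show that the sample complexity is $\wt\Theta(k^3r^2/\eps^2+k^2rd/\eps)$ (\cref{thm:rank-k,thm:lower}). The lower bound holds even if rewards are observed exactly. For $k=r=1$ we also prove a lower bound of $\Omega(\log d/\eps^2)$, and show that $\Omega(d/\eps^2)$ samples are needed if either continued adaptivity or positivity is dropped.

\item In agnostic classification, we consider the ratio between the bandit and full-information sample complexities of a fixed class. We show that its largest possible value as $\eps\to0$ is $\Theta(\log K)$ (\cref{thm:multiclass}).
\end{enumerate}

For $r=1$ and $\eps\le1/d$, the first result says that one bit per sample is as good as the whole sample, in the minimax sense and up to logarithmic factors. Part of this holds in every dimension: after only $\wt O(1/\eps^2)$ rounds, the algorithm holds a linear feature $\ip{w}{x}$ that explains almost as much of the data as the first principal component does (\cref{cor:encoder}). The remaining $\wt O(d/\eps)$ rounds serve only to turn that feature into a direction.

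The third result qualifies the conclusion of \citet{ECKMM24} that the price of bandit feedback tends to $O(1)$. That conclusion is correct when one compares worst cases over classes of a given cardinality. It fails class by class, which is how \citet{DSBS11} defined the price.

The algorithm rests on two ideas. One is an estimator of the product $Xw$, built from a single threshold question, whose variance in every direction is proportional to the reward $w^\top Xw$. The other is to run a stochastic power method whose iterates need not approach a principal component in the Euclidean sense, and to analyze it in a norm defined by the data.

Our upper and lower bounds for PCA differ by a polylogarithmic factor in $d/\eps$, which we do not determine. All results concern i.i.d.\ data.

\subsection{Additional related work}

\paragraph{Bandit classification.}
\citet{ECC26} sharpened the bound of \citet{ECKMM24} to $\wt O((1/\eps^2+K/\eps)\log|\calH|)$ and extended it to sparse rewards. \citet{HMMS26} characterized the realizable case up to logarithmic factors. Neither bound is precise enough to detect the gap in \cref{thm:multiclass}. Our hard class consists of linear functions over a finite field, which \citet{Long17} used to exhibit a logarithmic factor in online mistake bounds.

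\paragraph{PCA from partial observations.}
\citet{GRES16} study PCA when a few coordinates of each vector are revealed. \citet{SAR26} consider Gaussian vectors and two adaptive linear measurements per sample. With eigengap $\Delta$, they prove that the squared sine error after $n$ samples is $\Theta(\lambda_1\lambda_2d^2/(\Delta^2n))$. On a unit-trace spiked covariance with $\Delta\approx\eps$, this has the same two terms as our rate for $k=r=1$. For general spectra, their upper bound retains polynomial factors of $d$. \citet{LH21} and \citet{HHK21} study quadratic rewards with additive noise, and obtain rates of order $d^2/\eps^2$ under rank or gap conditions. Bounded additive noise is the case $r=d$ of our model, obtained by adding a random multiple of the identity.

\paragraph{Techniques.}
Our first phase is a variant of the iteration of \citet{Oja82}. Comparing the growth of its norm with that of its top coordinate is standard \citep{JJK16,AZL17}. \citet{NSW22} track a similar iteration through the quadratic form of a fixed matrix, and obtain dimension-free bounds with exact bilinear queries. One-point gradient estimates go back at least to \citet{PT90}, who also cancel bias with kernels having vanishing moments; see also \citet{FKM05}. Our lower bounds control mutual information through a log-Sobolev inequality, as in \citet{ALPC19}. The argument that information grows at most geometrically follows the idea of \citet{SER18}.

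\section{Problem Setup}

\paragraph{Bandit PCA.}
An instance is a distribution $\calD$ over symmetric $d\times d$ matrices satisfying $0\preceq X\preceq I$ and $\tr X\le r$, where $r\in[1,d]$ is known. In round $t=1,2,\ldots$:
\begin{enumerate}[label=(\roman*),nosep]
\item the learner chooses a unit vector $a_t$;
\item a fresh matrix $X_t\sim\calD$ is drawn;
\item the learner observes the reward $a_t^\top X_ta_t$.
\end{enumerate}
Under \emph{one-bit feedback}, the learner also chooses a threshold $\theta_t$ in step (i), and observes only $\ind{a_t^\top X_ta_t>\theta_t}$. By rescaling the threshold, it can ask such a question about a vector of any length. Our upper bounds use one-bit feedback, and our lower bounds allow exact rewards.

\paragraph{PAC objective.}
Let $\Sigma=\E X$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. A unit vector $v$ is \emph{$\eps$-optimal} if $v^\top\Sigma v\ge\lambda_1-\eps$. The sample complexity is the number of rounds needed to return such a vector with probability at least $1-\delta$ on every instance.

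In the \emph{rank-$k$} problem, the learner may query any orthogonal projection $A_t$ of rank at most $k$ and observe $\tr(A_tX_t)$. It must return a projection $P$ of rank at most $k$ with $\tr(P\Sigma)\ge\lambda_1+\dots+\lambda_k-\eps$.

\paragraph{Additional notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|w\|_M^2=w^\top Mw$. Logarithms are natural. In the PCA results, $\wt O$ and $\wt\Theta$ hide polylogarithmic factors in $d$, $1/\eps$ and $1/\delta$. Numerical constants are not optimized.

\section{Algorithm and Analysis}\label{sec:alg}

\begin{theorem}\label{thm:main}
For all $\eps,\delta\in(0,1)$, there is a learner with one-bit feedback that returns an $\eps$-optimal vector with probability at least $1-\delta$ after
\[
O\bigg(\Big(\frac{r^2\log^2(2d)}{\eps^2}+\frac{rd}{\eps}\Big)\log^5\frac{2d}{\eps}\,\log^2\frac2\delta\bigg)
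\]
rounds. Each round takes $O(d)$ arithmetic operations.
\end{theorem}

Dividing $X$ and $\eps$ by $r$, we assume $\tr X\le1$ for the rest of this section. \Cref{alg:main} succeeds with constant probability, and the learner of \cref{thm:main} repeats it and selects the best output. The subroutine $\Probe(w)$, given in \cref{sec:probe}, spends one round and returns an estimate of $\Sigma w$. The parameters are
\begin{equation}\label{eq:params}
\gamma=\frac{10^{-9}\eps}{11+\log d},\qquad
\eta=\frac\gamma\kappa,\qquad
n_1=\Big\lfloor\frac{10^{-6}\kappa}{\gamma^2}\Big\rfloor,\qquad
n_2=\Big\lceil\frac{640\,\kappa d}{\eps}\Big\rceil,
\end{equation}
where $\kappa=O(\log^5(2d/\eps))$ is the constant of \cref{lem:probe} at precision $\zeta=\gamma/d$.

\begin{algorithm}[ht]
\caption{Bandit PAC PCA with one-bit feedback}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Phase 1:} Draw $w_0\sim N(0,I_d)$.
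\FOR{$t=0,\ldots,n_1-1$}
\STATE Set $z_t=\Probe(w_t)$ and $w_{t+1}=w_t+\eta z_t$.
\ENDFOR
\STATE Let $w=w_t$ for an independent uniform index $t\in\{0,\ldots,n_1-1\}$.
\STATE \textbf{Phase 2:} Let $\bar z$ be the average of $n_2$ fresh calls to $\Probe(w)$.
\STATE Set $\hat v=\bar z+w/d$ and return $\hat v/\|\hat v\|$ (any unit vector if $\hat v=0$).
\end{algorithmic}
\end{algorithm}

\subsection{Overview of algorithmic ideas}

\paragraph{Noise proportional to the reward.}
If many orthogonal directions compete for the top eigenvalue, the trace bound forces each of them to have a small reward. To benefit from this, we want an estimate of $\Sigma w$ whose variance in each direction is about $w^\top\Sigma w$. The usual one-point estimate multiplies the observation $(w+\tau g)^\top X(w+\tau g)$ by $g/(2\tau)$, with $g$ Gaussian. Even for the best $\tau$, its variance can be of order $(\E(w^\top Xw)^2)^{1/2}$. When $X=e_ye_y^\top$ for a uniform label $y$ and $w=e_1$, this is too large by a factor $\sqrt d$. We instead draw $\tau$ at a random scale and threshold the observation, so that each sample contributes only at scales that its own reward can pay for.

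\paragraph{Measuring progress in the geometry of the data.}
Such an estimate is still noisy in all $d$ directions. However, most directions carry almost no reward. We therefore use the norm $\|\cdot\|_M$ and the quotient $R$ defined by
\[
M=\Sigma+I/d,\qquad R(w)=\frac{w^\top M\Sigma w}{w^\top Mw}\in[0,\lambda_1],
\]
with $R(0)=0$. In this norm, isotropic noise is charged $\tr M\le2$ rather than $d$. Since $M$ commutes with $\Sigma$, the mean dynamics are still those of a power method. The algorithm never needs to know $M$.

\paragraph{From an exploration direction to a principal component.}
Phase 1 yields $R(w)\approx\lambda_1$. This says that $M^{1/2}w$ is nearly optimal, although $w$ itself may be almost orthogonal to the top eigenvector. The vector $Mw$ is then nearly optimal too, and Phase 2 estimates it. Its error enters the reward quadratically, which is why this phase costs $d/\eps$ rather than $d/\eps^2$.

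\subsection{A matrix--vector product from one bit}\label{sec:probe}

For an integer $J\ge1$ and $j\in\{1,\ldots,J\}$, define
\[
L_j=\frac{16J^3}{j^2},\qquad \ell_j=\prod_{i\le J,\ i\ne j}\frac{i^2}{i^2-j^2}.
\]
These numbers are computed once. \Cref{alg:probe} defines $\Probe$ on unit vectors. In general we set $\Probe(w)=\|w\|\,\Probe(w/\|w\|)$ and $\Probe(0)=0$.

\begin{algorithm}[ht]
\caption{$\Probe(w)$ for a unit vector $w$}\label{alg:probe}
\begin{algorithmic}
\STATE Draw independently $g\sim N(0,I_d)$, a uniform $j\in\{1,\ldots,J\}$, and $\tau\in[e^{-J},1]$ with density $1/(J\tau)$.
\STATE Spend one round to observe $B=\ind{(w+\tau g)^\top X(w+\tau g)>L_j\tau^2}$.
\STATE Return $z=J^2\ell_jL_j\,\tau B\,g$.
\end{algorithmic}
\end{algorithm}

The reason for this form is an exact identity. When $g^\top Xg<L_j$, the answer is yes on an interval of positive values of $\tau$. The part of that interval's length that is odd in $g$ equals $w^\top Xg/(L_j-g^\top Xg)$. The weights $\ell_j$ extrapolate to $L=\infty$, which removes the unknown term $g^\top Xg$.

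\begin{lemma}\label{lem:probe}
For every $\zeta\in(0,1/2)$ there is $J=O(\log(1/\zeta))$ with the following property. Let $\kappa=211J^5$. For every fixed PSD matrix $X$ with $\tr X\le1$ and every $w$, the output $z=\Probe(w)$ satisfies
\[
\|\E z-Xw\|\le\zeta\|w\|,\qquad
\E zz^\top\preceq\big(\kappa\,w^\top Xw+\zeta\|w\|^2\big)I .
\]
\end{lemma}

The proof is in Appendix~\ref{app:alg}. Take $\zeta=\gamma/d$, average over $X\sim\calD$, and use $\|w\|^2\le d\|w\|_M^2$. This gives the only two properties of $\Probe$ used below:
\begin{equation}\label{eq:oracle}
\|\E z-\Sigma w\|\le\gamma\|w\|_M,\qquad \E zz^\top\preceq\kappa\|w\|_M^2\,I .
\end{equation}

\subsection{Proof of \texorpdfstring{\cref{thm:main}}{Theorem 1}}

The guarantee of the first phase is also proved in Appendix~\ref{app:alg}.

\begin{lemma}\label{lem:phase1}
With probability at least $4/5$, the vector $w$ chosen in Phase 1 satisfies $R(w)\ge\lambda_1-\eps/16$.
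\end{lemma}

\begin{proof}[Proof of \cref{thm:main}]
If $\lambda_1\le\eps$, every unit vector is $\eps$-optimal, so assume $\lambda_1>\eps$. Condition on a vector $w$ as in \cref{lem:phase1}. It is nonzero, and by homogeneity we may take $\|w\|_M=1$.

Write $\hat v=Mw+e$, where $e=\bar z-\Sigma w$. By \eqref{eq:oracle} and \eqref{eq:params},
\[
\E\|e\|^2\le\frac{\kappa d}{n_2}+\gamma^2\le\frac{\eps}{320}.
\]
Thus $\|e\|^2\le\eps/16$ with probability at least $19/20$. Assume this event, and let $\mu=\|M\|=\lambda_1+1/d>\eps$. Since $\|Mw\|^2=R(w)+1/d\ge15\mu/16$,
\[
\|\hat v\|^2\ge\Big(\sqrt{15/16}-1/4\Big)^2\mu\ge\mu/2 .
\]
The matrix $N=\lambda_1I-\Sigma$ is PSD and commutes with $M$, and $w^\top MNw=\lambda_1-R(w)$. Therefore
\[
\hat v^\top N\hat v\le2w^\top M^2Nw+2e^\top Ne
\le2\mu\big(\lambda_1-R(w)\big)+2\lambda_1\|e\|^2\le\mu\eps/4 .
\]
Dividing by $\|\hat v\|^2$ shows that the output is $(\eps/2)$-optimal. Hence one run succeeds with probability at least $3/4$.

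Run the algorithm $m=\lceil\log(2/\delta)\rceil$ times. With probability at least $1-\delta/2$, some output is $(\eps/2)$-optimal. For a unit vector $v$ and a uniform threshold $\theta\in[0,1]$, the bit $\ind{v^\top Xv>\theta}$ has mean $v^\top\Sigma v$. By Hoeffding's inequality, $\lceil8\log(4m/\delta)/\eps^2\rceil$ such bits per output estimate all $m$ rewards to within $\eps/4$, with probability at least $1-\delta/2$. The output with the largest estimate is then $\eps$-optimal. The number of rounds follows from \eqref{eq:params}, and each round uses a constant number of vector operations.
\end{proof}

Phase 1 alone already solves the compression problem behind PCA.

\begin{corollary}\label{cor:encoder}
Suppose $X=xx^\top$ with $\|x\|\le1$. After the $\wt O(1/\eps^2)$ rounds of Phase 1, with probability at least $4/5$,
\[
\min_{v\in\R^d}\E\|x-v\ip wx\|^2\le\min_{\|u\|=1}\E\|x-u\ip ux\|^2+\eps .
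\]
\end{corollary}

\begin{proof}
The minimum on the right is $\tr\Sigma-\lambda_1$. The minimum on the left is $\tr\Sigma-V$, where $V=w^\top\Sigma^2w/w^\top\Sigma w$, and $V=0$ if $\Sigma w=0$. The quotient $R(w)$ is a weighted average of $V$ and $w^\top\Sigma w/\|w\|^2$. The latter is at most $V$ by Cauchy--Schwarz. So $V\ge R(w)$, and \cref{lem:phase1} applies.
\end{proof}

\section{Extension to Several Components, and Lower Bounds}\label{sec:lower}

The rank-$k$ problem reduces to the rank-one problem by deflation, a standard device \citep[see][]{JKL24}.

\begin{theorem}\label{thm:rank-k}
The rank-$k$ problem can be solved with one-bit feedback in $\wt O(k^3r^2/\eps^2+k^2rd/\eps)$ rounds.
\end{theorem}

\begin{proof}
For $i=1,\ldots,k$, apply \cref{thm:main} with parameters $(\eps/k,\delta/k)$ inside the orthogonal complement of $v_1,\ldots,v_{i-1}$, and call the output $v_i$. The compression of $X$ to this subspace is PSD and has trace at most $r$. By the Courant--Fischer theorem, the compression of $\Sigma$ has top eigenvalue at least $\lambda_i$. So with probability at least $1-\delta$, we have $v_i^\top\Sigma v_i\ge\lambda_i-\eps/k$ for all $i$. Return $\sum_iv_iv_i^\top$.
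\end{proof}

This rate is optimal in $d$, $r$, $k$ and $\eps$, up to logarithmic factors.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for $d\ge Ck$, $1\le r\le d$, $\eps\le c$ and $\delta\le1/3$, even if rewards are observed exactly.
\begin{enumerate}[label=(\alph*)]
\item Every learner for the rank-$k$ problem needs at least
\[
c\Big(\frac{k^2r^2(k+\log d)}{\eps^2}+\frac{k^2rd}{\eps}\Big)
\]
rounds.
\item Let $k=r=1$. A learner whose queries depend only on its internal randomness and its first $c/\eps^2$ observations needs at least $cd/\eps^2$ rounds.
\item Let $k=1$. If $X$ may be any symmetric matrix of nuclear norm at most one, then every learner needs at least $cd/\eps^2$ rounds.
\end{enumerate}
\end{theorem}

Part (b) rules out the approach used in classification, where a preliminary phase of length $o(1/\eps^2)$ fixes the exploration distribution. Part (c) shows that positivity matters, although the full-information rate is $O(1/\eps^2)$ without it. The proof is in Appendix~\ref{app:lower}. There we also explain how part (a) with $r=1$ extends, up to logarithmic factors, to rank-one data $X=xx^\top$ and vector queries.

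\section{The Price of Bandit Feedback in Classification}\label{sec:multiclass}

By \cref{thm:lower}(a), the price of bandit feedback in PCA is at least of order $\log d$, however small $\eps$ is. We now show that classification behaves in the same way, and here we determine the price up to absolute constants.

Let $\calH$ be a class of functions from a domain to $K$ labels. Let $m_F(\calH,\eps)$ be the least number of i.i.d.\ labeled examples with which some learner, on every distribution, returns with probability at least $0.99$ a classifier whose error is within $\eps$ of the best in $\calH$. Improper learners are allowed. Define $m_B(\calH,\eps)$ in the same way for learners that see each example, guess its label, and are told only whether the guess was right. We make the usual measurability assumptions on infinite classes.

\begin{theorem}\label{thm:multiclass}
There are absolute constants $c,C>0$ such that for every $K\ge2$,
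\[
c\log K\le\sup_\calH\liminf_{\eps\to0}\frac{m_B(\calH,\eps)}{m_F(\calH,\eps)}
\le\sup_\calH\limsup_{\eps\to0}\frac{m_B(\calH,\eps)}{m_F(\calH,\eps)}\le C\log K .
\]
The suprema are over classes with $K$ labels and finite, nonzero Natarajan dimension. The lower bound is attained by finite classes.
\end{theorem}

The hard class has about $K^D$ hypotheses, yet $O(D/\eps^2)$ labeled examples suffice to learn it. Any guessing rule agrees with almost all of these hypotheses only at the rate of chance. A bandit learner therefore gains $O(\eps^2)$ nats per round until it has gathered $\Omega(D\log K)$ nats. The proof is in Appendix~\ref{app:multiclass}.

\appendix

\section{Proofs for \texorpdfstring{\cref{sec:alg}}{Section 3}}\label{app:alg}

\begin{proof}[Proof of \cref{lem:probe}]
By homogeneity, assume $\|w\|=1$. Put
\[
s=w^\top Xw\le1,\qquad b=w^\top Xg,\qquad c=g^\top Xg .
\]
The answer to the question is $B_j(\tau)=\ind{s+2b\tau+c\tau^2>L_j\tau^2}$. Let $G$ be the event $\{c\le4J\}$. The variable $c$ is a combination of $\chi^2_1$ variables with nonnegative weights of sum at most one. By convexity $\E e^{c/4}\le\sqrt2$, so $p:=\Pr[G^c]\le\sqrt2\,e^{-J}$.

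\emph{The weights.} Writing the products as factorials gives
\[
|\ell_j|=\frac{2(J!)^2}{(J-j)!\,(J+j)!}\le2,
\qquad\text{so}\qquad
S:=\sum_j|\ell_j|L_j\le53J^3 .
\]
The $\ell_j$ are the Lagrange weights for evaluating at $0$ from the nodes $u_j=1/L_j$. Fix $0<c\le4J$, so that $c\le L_j/4$ for all $j$. Let $q$ be the polynomial of degree less than $J$ that interpolates $1/(1-cu)$ at these nodes. Then $1-(1-cu)q(u)$ has degree at most $J$, vanishes at every $u_j$, and equals $1$ at $u=1/c$. It therefore equals $\prod_j(u-u_j)/(1/c-u_j)$. Setting $u=0$ gives
\begin{equation}\label{eq:extrapolate}
\Big|1-\sum_j\frac{\ell_jL_j}{L_j-c}\Big|=\prod_j\frac{c}{L_j-c}\le3^{-J}.
\end{equation}
By continuity this also holds at $c=0$.

\emph{The threshold.} On $G$, the quadratic $(L_j-c)\tau^2-2b\tau-s$ has a positive leading coefficient and a nonpositive constant term. So for $\tau>0$ we have $B_j(\tau)=\ind{\tau<\tau_j}$, where
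\[
\tau_j=\frac{b+\sqrt{b^2+s(L_j-c)}}{L_j-c}.
\]
If $B_j(\tau)=1$, the triangle inequality gives $\tau\sqrt{L_j}<\sqrt s+\tau\sqrt c$. Hence
\begin{equation}\label{eq:tau}
\tau_j\le2\sqrt{s/L_j}\le1 .
\end{equation}
Replacing $g$ by $-g$ changes the sign of $b$ and preserves $c$ and $G$. The square root in $\tau_j$ therefore cancels in the following expectation:
\begin{equation}\label{eq:odd}
\E[g\,\tau_j\mathbf 1_G]=\E\Big[g\,\frac{b}{L_j-c}\mathbf 1_G\Big].
\end{equation}

\emph{The mean.} Fix a unit vector $v$. Averaging over $j$ and $\tau$ gives
\[
\E\ip vz=\sum_j\ell_jL_j\,\E\Big[\ip vg\int_{e^{-J}}^1B_j(\tau)\,d\tau\Big].
\]
We change the right side in four steps.
\begin{enumerate}[label=(\roman*),nosep]
\item Restrict the expectation to $G$. This costs at most $S\sqrt p$.
\item Replace each integral by $\tau_j$. By \eqref{eq:tau}, this costs at most $Se^{-J}$.
\item Apply \eqref{eq:odd} and \eqref{eq:extrapolate} to reach $\E[\ip vg\,b\,\mathbf 1_G]$. This costs at most $3^{-J}$.
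\item Remove the indicator of $G$. This costs at most $\sqrt{3p}$.
\end{enumerate}
These bounds use Cauchy--Schwarz and the fact that $\ip vg$ and $b$ are centered Gaussians of variance at most one. The final expression is $\E[\ip vg\,b]=v^\top Xw$. Thus $\|\E z-Xw\|=O(J^3e^{-J/2})$.

\emph{The second moment.} Write $z=\sigma g$, where $\sigma=J^2\ell_jL_j\tau B$. On $G$, by \eqref{eq:tau},
\[
\E[\sigma^2\mid g]\le J^2\sum_j\ell_j^2L_j^2\int_0^{\tau_j}\tau\,d\tau
\le8J^2s\sum_jL_j\le211J^5s .
\]
We always have $|\sigma|\le32J^5$. Therefore $\E\ip vz^2\le\kappa s+(32J^5)^2\sqrt{3p}$.

Both error terms are $O(J^{10}e^{-J/2})$, which is at most $\zeta$ for a suitable $J=O(\log(1/\zeta))$.
\end{proof}

\begin{proof}[Proof of \cref{lem:phase1}]
Write $n=n_1$, $\rho=1+\eta\lambda_1$ and $\alpha=\kappa\eta^2n$. By \eqref{eq:params}, we have $\eta\gamma=\kappa\eta^2$ and $\frac12\cdot10^{-6}\le\alpha\le10^{-6}$. Let $\E_t$ denote expectation given $w_0,\ldots,w_t$, and let $\beta_t=\E_tz_t-\Sigma w_t$.

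\emph{Growth of the norm.} Since $\|M\|\le\tr M\le2$, \eqref{eq:oracle} gives
\[
|w_t^\top M\beta_t|\le\sqrt2\gamma\|w_t\|_M^2,\qquad
\E_t\|z_t\|_M^2\le2\kappa\|w_t\|_M^2 .
\]
Expanding the square,
\begin{equation}\label{eq:growth}
\E_t\|w_{t+1}\|_M^2\le\big(1+2\eta R(w_t)+5\kappa\eta^2\big)\|w_t\|_M^2 .
\end{equation}
Also $\E\|w_0\|_M^2=\tr M\le2$. We draw two conclusions. First, since $R\le\lambda_1$,
\begin{equation}\label{eq:moment}
\E\|w_t\|_M^2\le2e^{5\alpha}\rho^{2t}\le3\rho^{2t}\qquad(t\le n).
\end{equation}
Second, the process $\|w_t\|_M^2\exp\big(-\sum_{i<t}(2\eta R(w_i)+5\kappa\eta^2)\big)$ is a supermartingale. By Markov's inequality, with probability at least $0.98$,
\begin{equation}\label{eq:upper}
\|w_n\|_M^2\le100\exp\Big(2\eta\sum_{t<n}R(w_t)+5\alpha\Big).
\end{equation}

\emph{Growth of the top coordinate.} Let $u$ be a unit eigenvector for $\lambda_1$, and let $Y_t=\rho^{-t}\ip u{w_t}$. Then
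\[
Y_{t+1}-Y_t=\eta\rho^{-t-1}\ip u{z_t-\E_tz_t}+\eta\rho^{-t-1}\ip u{\beta_t}.
\]
By \eqref{eq:oracle} and \eqref{eq:moment}, the first term is a martingale difference of variance at most $3\kappa\eta^2$. The second has expected absolute value at most $\sqrt3\,\eta\gamma$. Hence
\[
\E|Y_n-Y_0|\le\sqrt{3\alpha}+\sqrt3\,\alpha\le0.002 ,
\]
and $\Pr[|Y_n-Y_0|>0.05]\le0.04$. Since $Y_0$ is standard normal, $\Pr[|Y_0|<0.1]\le0.08$. So with probability at least $0.88$,
\begin{equation}\label{eq:lowergrowth}
\|w_n\|_M^2\ge\frac{\ip u{w_n}^2}{d}\ge\frac{\rho^{2n}}{400d}\ge\frac{\exp(2\eta\lambda_1n-\alpha)}{400d}.
\end{equation}

\emph{Conclusion.} With probability at least $0.86$, both \eqref{eq:upper} and \eqref{eq:lowergrowth} hold, and then
\[
2\eta\sum_{t<n}\big(\lambda_1-R(w_t)\big)\le\log(40000d)+6\alpha\le11+\log d .
\]
The summands are nonnegative and $\eta n=\alpha/\gamma$. By Markov's inequality, at least $95\%$ of the indices $t$ satisfy
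\[
\lambda_1-R(w_t)\le\frac{10\gamma(11+\log d)}{\alpha}\le\frac\eps{16}.
\]
The lemma follows since $0.86\cdot0.95>4/5$.
\end{proof}

\section{Proof of \texorpdfstring{\cref{thm:lower}}{Theorem 3}}\label{app:lower}

All three parts use the following model. A parameter $\Theta$ has independent standard normal entries. In round $t$ the learner chooses a query $A_t$ and observes
\[
y_t=f(A_t,\Theta)+\xi_t ,
\]
where $f(A,\cdot)$ is smooth and Lipschitz, uniformly in $A$. The $\xi_t$ are i.i.d.\ with a density $p$ such that $\sqrt p$ is bounded and Lipschitz and $\int(p')^2/p\le10$. Unless stated otherwise, we use $p(s)=\cos^2(\pi s/2)$ on $[-1,1]$, for which this integral is $\pi^2$. Let $Z_t$ consist of the learner's internal randomness and $y_1,\ldots,y_t$. Let $I_t$ be the mutual information between $\Theta$ and $Z_t$.

\begin{lemma}\label{lem:info}
In this model, $I_t\le5\sum_{i\le t}\E\|\nabla_\Theta f(A_i,\Theta)\|_F^2$. Moreover, suppose $\Theta$ has $k$ columns, and $A$ is a function of $Z_t$ with $0\preceq A\preceq I$ and $\tr A\le m$. Then
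\begin{equation}\label{eq:dv}
\E\tr(\Theta^\top A\Theta)\le4I_t+2mk .
\end{equation}
\end{lemma}

\begin{proof}
Condition on the internal randomness. The density of $y=(y_1,\ldots,y_t)$ is $p_\Theta(y)=\prod_ip(y_i-f(A_i,\Theta))$, where $A_i$ depends only on $y_1,\ldots,y_{i-1}$. For fixed $y$, its square root is a bounded Lipschitz function of $\Theta$. The Gaussian log-Sobolev inequality \citep{Gross75} states that such a function $F$ satisfies
\[
\E\big[F^2\log(F^2/\E F^2)\big]\le2\,\E\|\nabla F\|^2 .
\]
Apply it for each $y$ and integrate over $y$. This gives
\[
I_t\le\frac12\,\E\Big\|\sum_{i\le t}\frac{p'(\xi_i)}{p(\xi_i)}\nabla_\Theta f(A_i,\Theta)\Big\|_F^2 .
\]
Given $\Theta$, the summands are martingale differences, since $\int p'=0$. The first claim follows.

For a fixed $A$ with eigenvalues $\nu_i\in[0,1]$,
\[
\E\exp\big(\tfrac14\tr(\Theta^\top A\Theta)\big)=\prod_i(1-\nu_i/2)^{-k/2}\le2^{mk/2}.
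\]
The Donsker--Varadhan inequality, applied to the joint law of $(\Theta,Z_t)$ and the product of its marginals, now gives \eqref{eq:dv}.
\end{proof}

Below we consider a learner that uses $n$ rounds, and we use only that it succeeds with probability at least $1/2$ on every valid instance. Its behavior on all other observation sequences is fixed arbitrarily.

\paragraph{The hard family for (a) and (b).}
Let $\Theta\in\R^{d\times k}$, and set
\[
\beta=\frac{36\eps}{rk},\qquad
\Sigma_\Theta=\frac r{9d}\big(I+\beta\Theta\Theta^\top\big),\qquad
X=e^{\xi}\,\Sigma_\Theta .
\]
The singular values of $\Theta$ lie within $\sqrt k+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$, and $\E\|\Theta\|\le\sqrt d+\sqrt k$ \citep{DS01}. Since $\operatorname{Var}\|\Theta\|\le1$, we have $\E\|\Theta\|^2\le5d$. For large $C$, with probability at least $0.99$ all eigenvalues of $\Theta^\top\Theta$ lie in $[d/2,2d]$. On this event, for $\eps\le1/36$,
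\[
\tr X\le\frac r3(1+2\beta k)\le r,\qquad
\|X\|\le\frac{r}{3d}+\frac{2r\beta}3\le1,
\]
so the instance is valid.

Since $\E e^\xi\ge1$, an $\eps$-optimal projection $P$ satisfies $\frac{r\beta}{9d}(\|\Theta\|_F^2-\|P\Theta\|_F^2)\le\eps$. On the event above, this implies $\|P\Theta\|_F^2\ge kd/4$. Hence the learner's output has $\E\|P\Theta\|_F^2\ge kd/9$. By \eqref{eq:dv} with $m=k$, for large $C$,
\begin{equation}\label{eq:need}
I_n\ge kd/40 .
\end{equation}

Rescale each query to have $\tr A_t=1$; a zero query reveals nothing and can be replaced by any other. Let $Q_t=\tr(\Theta^\top A_t\Theta)$. Up to a known constant, the logarithm of the reward is $f(A_t,\Theta)+\xi_t$ with $f(A_t,\Theta)=\log(1+\beta Q_t)$. Since $A_t^2\preceq A_t$,
\[
\|\nabla_\Theta f(A_t,\Theta)\|_F^2=\frac{4\beta^2\|A_t\Theta\|_F^2}{(1+\beta Q_t)^2}
\le\frac{4\beta^2Q_t}{(1+\beta Q_t)^2}\le\min\{\beta,\,4\beta^2Q_t\}.
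\]
\Cref{lem:info} therefore gives
\begin{equation}\label{eq:have}
I_t\le5\beta t\qquad\text{and}\qquad I_t\le20\beta^2\sum_{i\le t}\E Q_i .
\end{equation}

\paragraph{Part (a).}
We compare \eqref{eq:need} with \eqref{eq:have} in three ways. The first inequality in \eqref{eq:have} gives $n\ge kd/(200\beta)$. The second, with $\E Q_i\le\E\|\Theta\|^2\le5d$, gives $n\ge k/(4000\beta^2)$. Finally, \eqref{eq:dv} with $m=1$ gives $\E Q_i\le4I_{i-1}+2k$. Substituting into \eqref{eq:have} and using $I_0=0$, induction yields
\begin{equation}\label{eq:geometric}
4I_t+2k\le2k(1+80\beta^2)^t .
\end{equation}
Hence $n\ge\log(d/20)/(80\beta^2)$. Averaging the three bounds and substituting $\beta$ proves (a).

\paragraph{Part (b).}
Here $\beta=36\eps$. Suppose all queries are functions of $Z_{n_0}$, where $n_0\le1/(80\beta^2)$. By \eqref{eq:dv} and \eqref{eq:geometric}, $\E Q_i\le4I_{n_0}+2\le2e$ for every $i$. Then \eqref{eq:need} and \eqref{eq:have} give $d/40\le40e\beta^2n$, as required.

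\paragraph{Part (c).}
Let $\Theta$ be a standard normal vector in the subspace orthogonal to $e_1$. Set $\beta=4\eps/\sqrt d$ and
\[
X=\frac\xi4\Big(\frac Id+e_1e_1^\top\Big)+\beta\big(e_1\Theta^\top+\Theta e_1^\top\big).
\]
With probability at least $0.99$ we have $\|\Theta\|^2\in[d/2,2d]$. On this event, $X$ has nuclear norm at most $1/2+2\beta\|\Theta\|\le1$ for small $\eps$. Since $\E\xi=0$, the top eigenvalue of $\E[X\mid\Theta]$ is $\beta\|\Theta\|\ge2\eps$. An $\eps$-optimal $v$ then has $2\beta v_1\ip v\Theta\ge\eps$, so $\ip v\Theta^2\ge d/64$. By \eqref{eq:dv}, $I_n=\Omega(d)$.

Dividing the reward of a query $a$ by $(1/d+a_1^2)/4$ gives $f(a,\Theta)+\xi$, where
\[
f(a,\Theta)=\frac{8\beta a_1\ip a\Theta}{1/d+a_1^2},\qquad
\|\nabla_\Theta f\|^2\le16\beta^2d=256\eps^2 .
\]
So $I_n\le1280\eps^2n$ by \cref{lem:info}, and (c) follows. \qed

\paragraph{Rank-one data.}
Let $r=1$ and restrict the learner to vector queries. Put $\Lambda=C'\log(d/\eps)$ for a large constant $C'$, and assume $2\eps\Lambda\le c$. Define $\Sigma_\Theta$ as in part (a), with $2\eps\Lambda$ in place of $\eps$. Draw $x\sim N(0,\Sigma_\Theta/\Lambda)$ and let $X=xx^\top\ind{\|x\|\le1}$.

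On the event used in part (a), $\Pr[\|x\|>1]\le\sqrt2e^{-\Lambda/4}$. We may assume $n\le(d/\eps)^3$. Removing the truncation then changes the law of the observations by at most $0.01$ in total variation, and changes $\E X$ by a PSD matrix of trace at most $\eps$. So on untruncated data, the learner is $2\eps\Lambda$-optimal for $\Sigma_\Theta$ with probability at least $1/2$.

The untruncated reward is $e^\xi a^\top\Sigma_\Theta a/\Lambda$, where $e^\xi$ has the $\chi_1^2$ distribution. The density of $\xi$ is proportional to $\exp(s/2-e^s/2)$. It satisfies the conditions of our model, with $\int(p')^2/p=1/2$. Hence the bound of part (a) holds for rank-one data with $2\eps\Lambda$ in place of $\eps$.

\section{Proof of \texorpdfstring{\cref{thm:multiclass}}{Theorem 4}}\label{app:multiclass}

Let $d_N$ be the Natarajan dimension of $\calH$. This is the largest number of points to which one can assign two distinct labels each, so that $\calH$ realizes every combination. Let $d_G$ be the VC dimension of the sets $\{(x,y):h(x)=y\}$ for $h\in\calH$. We use the classical bounds
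\begin{equation}\label{eq:classical}
c\,d_N/\eps^2\le m_F(\calH,\eps)\le C\,d_G/\eps^2 ,
\end{equation}
which hold for $d_N\ge1$ and all small $\eps$ \citep{BCHL95,DSBS11}.

\subsection{Lower bound}

The ratio is always at least one, so assume $K\ge5$. Choose a prime $q\ge5$ in $[K/2,K]$ and an integer $D\ge8$. Let $\calH$ consist of the $N=q^D$ functions $h_w(x)=\ip wx$ on $\F_q^D$. The other $K-q$ labels will never occur, so we may assume that the learner does not predict them.

\paragraph{Full information.}
Among any $D+1$ labeled points, some $x_i$ is a linear combination of the others. If one hypothesis is correct on all these points, then every hypothesis that is correct on the others is also correct on $x_i$. So $d_G\le D$, and $m_F(\calH,\eps)=O(D/\eps^2)$.

\paragraph{No rule agrees with many hypotheses.}
Let $x$ be uniform. For $f:\F_q^D\to\F_q$, define $\Delta_w(f)=q\Pr[f(x)=h_w(x)]-1$. Distinct hypotheses agree with probability $1/q$. Hence the functions $\phi_w(x,y)=q\ind{h_w(x)=y}-1$ are orthogonal under the uniform measure on pairs $(x,y)$, and have squared norm $q-1$. The function $q\ind{f(x)=y}$ has squared norm $q$, and its inner product with $\phi_w$ is $\Delta_w(f)$. By Bessel's inequality,
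\begin{equation}\label{eq:bessel}
\frac1N\sum_w\Delta_w(f)^2\le\frac{q^2}N=\frac1{T^2},\qquad\text{where } T=q^{D/2-1}.
\end{equation}

\paragraph{The hard distributions.}
Let $\gamma=2\eps$. In instance $w$, the point $x$ is uniform. Its label is $h_w(x)$ with probability $\gamma$ and uniform otherwise. In the null instance, the label is always uniform. A classifier $\hat h$ that is $\eps$-optimal in instance $w$ agrees with $h_w$ with probability at least $1/2$, so $\Delta_w(\hat h)\ge1$.

Consider a successful learner with $n$ rounds, and include its internal randomness in the history at time zero. Let $\mathbb P_w$ and $\mathbb P_\circ$ be the laws of the history in instance $w$ and in the null instance. Given the first $t-1$ rounds, the next guess is $f_t(x_t)$ for some function $f_t$. Given $x_t$, the feedback is Bernoulli with mean $1/q$ under $\mathbb P_\circ$, and with mean $(1-\gamma)/q+\gamma\ind{f_t(x_t)=h_w(x_t)}$ under $\mathbb P_w$. Bounding KL divergence by $\chi^2$ divergence, the conditional divergence in round $t$ is at most
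\[
\gamma^2\,\E_x\frac{(q\ind{f_t(x)=h_w(x)}-1)^2}{q-1}\le\gamma^2\big(2+\Delta_w(f_t)\big).
\]

\paragraph{A stopped likelihood ratio.}
Let $\Lambda_t^w$ be the likelihood ratio of $\mathbb P_w$ to $\mathbb P_\circ$ after $t$ rounds. Let $\tau_w$ be the first time that it exceeds $T$, or $n$ if there is no such time. Let $\mathrm{KL}_w$ be the divergence of $\mathbb P_w$ from $\mathbb P_\circ$ on the history stopped at $\tau_w$. On the event $\{t\le\tau_w\}$ we have $\Lambda^w_{t-1}\le T$. The chain rule and a change of measure give
\[
\mathrm{KL}_w\le\gamma^2\Big(2n+T\sum_{t\le n}\E_\circ|\Delta_w(f_t)|\Big).
\]
By \eqref{eq:bessel} and Cauchy--Schwarz, the average of $\mathrm{KL}_w$ over $w$ is at most $3\gamma^2n$.

Now let $E_w=\{\Lambda^w_{\tau_w}>T\}\cup\{\Delta_w(\hat h)\ge1\}$. This event is determined by the stopped history, because it always holds when $\tau_w<n$. We have $\mathbb P_w[E_w]\ge0.99$. Since $\E_\circ\Lambda^w_{\tau_w}=1$, Markov's inequality and \eqref{eq:bessel} show that the average of $\mathbb P_\circ[E_w]$ is at most $1/T+1/T^2\le2/T$. By data processing,
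\[
\mathrm{KL}_w\ge0.99\log\frac1{\mathbb P_\circ[E_w]}-\log2 .
\]
Averaging over $w$ and applying Jensen's inequality,
\[
12\eps^2n\ge0.99\log(T/2)-\log2=\Omega(D\log q).
\]
Thus $m_B(\calH,\eps)=\Omega(D\log K/\eps^2)$ for all small $\eps$, which proves the lower bound.

\subsection{Upper bound}

By \eqref{eq:classical}, it suffices to show that $\limsup_{\eps\to0}\eps^2m_B(\calH,\eps)=O(d_N\log K)$.

We use the following consequence of Lemmas 2, 3 and 5 of \citet{ECKMM24}. In a number of rounds depending only on $K$ and $d_N$, a bandit learner can find, with probability at least $0.995$, a finite class $\calH_0\subseteq\calH$ and a randomized guessing rule $W(y\mid x)\ge1/(2K)$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item every $h\in\calH$ disagrees with some member of $\calH_0$ with probability at most $1/K$;
\item every $h\in\calH_0$ satisfies $\E[\ind{h(x)=y}/W(y\mid x)]\le6$.
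\end{enumerate}
It follows that the expectation in (ii) is at most $6+2K\cdot(1/K)=8$ for every $h\in\calH$.

Guess $\hat y\sim W(\cdot\mid x)$ for $n$ more rounds, and return a hypothesis maximizing the empirical mean of
\[
f_h=\frac{\ind{h(x)=\hat y=y}}{W(\hat y\mid x)} .
\]
This quantity is observable and lies in $[0,2K]$. Its mean is the accuracy of $h$, and $\E f_h^2\le8$.

We next bound covering numbers by the usual extraction argument. Suppose $m$ hypotheses pairwise disagree with probability more than $\nu^2$ under some measure, where $\nu\le1$. With positive probability, a sample of $t=\max\{d_N,\lceil2\nu^{-2}\log m\rceil\}$ points separates all pairs. The class $\calH$ has at most $(et/d_N)^{d_N}K^{2d_N}$ restrictions to $t$ points \citep{HL95}. Solving for $m$ gives $m\le(4K/\nu)^{4d_N}$. So under every probability measure, the class $\{f_h\}$ has an $L_2$ cover of radius $2K\nu$ and size at most $(4K/\nu)^{4d_N}$.

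Finally, we apply a standard maximal inequality \citep[Corollary 5.1]{CCK14}. Suppose a class of functions is bounded by $U$ and has second moments at most $\sigma^2\le U^2$. Suppose also that its uniform $L_2$ covering numbers at radius $\nu U$ are at most $(A/\nu)^v$, with $A\ge e$ and $v\ge1$. Then the expected largest deviation of its empirical means is
\[
O\bigg(\sigma\sqrt{\frac{v\log(AU/\sigma)}n}+\frac{vU\log(AU/\sigma)}n\bigg).
\]
In our case this is $O\big(\sqrt{d_N\log K/n}+Kd_N\log K/n\big)$. By Markov's inequality,
\[
n=O\big((1/\eps^2+K/\eps)\,d_N\log K\big)
\]
rounds make the largest deviation at most $\eps/2$ with probability at least $0.995$. The returned hypothesis is then $\eps$-optimal. The length of the first phase does not depend on $\eps$, so the claim follows. \qed

\end{document}
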